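# Denoising of β-expansions in an uncertain base and application to A/D conversion

Claude

*Autonomous unpublished manuscript*

Abadie and Bölcskei remove the excess algorithmic (Kolmogorov) complexity of a β-expansion by rewriting it with exact identities in β. We ask how much can be removed when the rewritten word must stay accurate in every base within $\beta^{-m}$ of β. Suppose that β is exponentially separated, as are all rational bases and all bases outside a set of Hausdorff dimension zero. Then, for almost every output of an ergodic source of entropy $h$, the $i$-th digit from the end costs $\min\{h,\lceil i/m\rceil\log_2\beta\}$ bits, up to a sublinear total error. We also settle the worst case for these bases, and treat every individual word when $\beta\ge 3/2$. The main tool extends Shmerkin's theorem on the Frostman exponent of Bernoulli convolutions, under the same separation hypothesis, to the joint law of a random power series and its derivatives.

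**Contents**

1. Introduction
2. Polynomials that are small near β
3. Lower bounds on the robust complexity
4. Upper bounds on the robust complexity
5. Distribution of the jets of β-expansions

A. Appendix on mutual information

## 1 Introduction

An A/D converter based on β-expansions tolerates an imprecise comparator because a typical real number has many expansions in a base $\beta\in(1,2)$ [7]. The errors of the comparator are then recorded in the output, which can be harder to compress than the binary expansion of the input. Abadie and Bölcskei [1] measured this excess by algorithmic complexity. They showed that for Pisot β it disappears when each word is replaced by the lexicographically largest word of the same length and value. This denoising step relies on the exact value of β. In a circuit, however, β is the gain of an amplifier and is known only approximately. Daubechies and Yılmaz [8] and Ward [23] showed how a decoder can estimate the gain afterwards. We consider a question that we have not found in the literature: how far can the output be denoised *before* the gain is known exactly? The answer is governed by the derivatives of the expansion with respect to the base.

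### 1.1 Notation

Throughout, $\beta\in(1,2)$ is fixed, and constants may depend on it. Logarithms are in base 2 unless indicated, and $a_+:=\max\{a,0\}$. We write $x_{i:j}:=x_i\dots x_j$, and use boldface for infinite sequences. For $x\in\{0,1\}^N$, let
$$P_x(z):=\sum_{i=1}^N x_iz^{N-i}.$$
The set of polynomials with coefficients in $\{-1,0,1\}$ is denoted by $\mathcal P$.

As in [1], $K[x|\beta]$ is the algorithmic complexity of $x$ with an oracle for β, and $\Omega_\beta$ is the set of sequences $\mathbf x$ with $s:=\sum_i\mathbf x_i\beta^{-i}\le1$. For such a sequence, $\mathbf y$ is the greedy binary expansion of $s$. With $n(\beta):=\lceil n\log_\beta2\rceil$, the excess complexities $\underline\Delta_\beta(\mathbf x)$ and $\bar\Delta_\beta(\mathbf x)$ are the lower and upper limits of
$$\frac{K[\mathbf x_{1:n(\beta)}|\beta]-K[\mathbf y_{1:n}|\beta]}{n}.\tag{1}$$
Given $n$ and β, the word $\mathbf y_{1:n}$ and the integer $\lfloor P_{\mathbf x_{1:n(\beta)}}(\beta)\rfloor$ can be computed from each other with $O(1)$ extra bits, since each locates $s$ on a grid of mesh comparable to $2^{-n}$.

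Let $V_k:=\mathbb R[u]/(u^k)$. The *$k$-jet* of a function $F$ analytic at β is
$$\mathrm j_kF:=\sum_{j<k}\frac{F^{(j)}(\beta)}{j!}u^j\in V_k,$$
so that $\mathrm j_k(FG)=\mathrm j_kF\cdot\mathrm j_kG$. We make $V_k$ Euclidean by declaring the monomials orthogonal, with $|u^j|=((\beta-1)/2)^j$. For $v\in V_k$, the vector $\lfloor v\rfloor$ is obtained by rounding down each coefficient.

### 1.2 Denoising in an uncertain base

When β is the golden ratio, the denoiser of [1] may replace an initial block $011$ by $100$. If the true base is γ, this moves the represented number by $\gamma^{-3}(\gamma^2-\gamma-1)$, which is of order $|\gamma-\beta|$ however long the word is. A safe denoiser has to preserve the accuracy of the word in every base that is still possible. We therefore set
$$\|P\|_m:=\max\{|P(\gamma)|:\gamma\in\mathbb R,\ |\gamma-\beta|\le\beta^{-m}\}.$$

**Definition 1.1.** For $x\in\{0,1\}^N$, $N\geq 2$, and $1\le m\le N$, the *robust complexity* of $x$ is
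$$K_m[x|\beta]:=\min\{K[x'|\beta]:x'\in\{0,1\}^N,\ \|P_x-P_{x'}\|_m\le1\}.$$
For $\alpha\in(0,1]$, we define $\underline\Delta_{\beta,\alpha}$ and $\bar\Delta_{\beta,\alpha}$ by replacing the first $K$ in (1) with $K_m$, where $m=\lceil\alpha\, n(\beta)\rceil$.

The constraint says that in every admissible base γ, the numbers represented by $x$ and $x'$ differ by at most $\gamma^{-N}$, the weight of the last digit. Thus $K_m$ is the best that any safe denoiser can achieve, whatever its running time. It is an algorithmic rate-distortion function in the sense of [22].

We call β *separated* if there is $c>0$ such that, for infinitely many $N$, every nonzero $P\in\mathcal P$ of degree less than $N$ satisfies $|P(\beta)|\ge c^N$. This is Hochman's exponential separation condition, and it holds outside a set of Hausdorff dimension zero [12, Theorem 1.8]. By Garsia's lemma ([9, Lemma 1.51], [1, Section 4.2]), it also holds for every algebraic β that is not a root of a nonzero element of $\mathcal P$. In particular, it holds for every rational β.

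### 1.3 Main results

For $h\in[0,1]$, define
$$R_h(N,m):=\sum_{i=1}^N\min\big\{h,\ \lceil i/m\rceil\log\beta\big\}.$$
Our first result holds for every word, and hence for arbitrary comparator errors.

**Theorem 1.2.** *Let β be separated. Uniformly in $x\in\{0,1\}^N$ and $1\le m\le N$,*
$$K[x|\beta]-\big(N-R_1(N,m)\big)-o(m)\ \le\ K_m[x|\beta]\ \le\ R_1(N,m)+O(\log N).$$
*In particular, $\max_xK_m[x|\beta]=R_1(N,m)+o(m)+O(\log N)$.*

Thus $m$ digits of the base allow one to remove at most $m\sum_{k\ge1}(1-k\log\beta)_++o(m)$ bits from a word of any length. For ergodic sources we obtain the exact cost.

**Theorem 1.3.** *Let β be separated, and let μ be an ergodic shift-invariant probability measure on $\{0,1\}^{\mathbb N}$ of entropy $h$. For μ-almost every $\mathbf x$, uniformly in $1\le m\le N$,*
$$K_m[\mathbf x_{1:N}|\beta]=R_h(N,m)+o(N).$$

In terms of excess complexity, the tradeoff is given by the convex, piecewise linear function of α
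$$\Psi(\rho,\alpha):=\sum_{k\ge1}\min\{1,(\rho-k)_+\}\,(1-k\alpha)_+.$$

**Corollary 1.4.** *Let β be separated and $\alpha\in(0,1]$.*

*(a) With $\rho=\log_\beta2$, every $\mathbf x\in\Omega_\beta$ satisfies*
$$\underline\Delta_\beta(\mathbf x)-(\rho-1)+\Psi(\rho,\alpha)\le\underline\Delta_{\beta,\alpha}(\mathbf x)\le\bar\Delta_{\beta,\alpha}(\mathbf x)\le\Psi(\rho,\alpha).$$

*(b) With μ as in Theorem 1.3 and $\rho=h/\log\beta$, μ-almost every $\mathbf x\in\Omega_\beta$ satisfies*
$$\underline\Delta_\beta(\mathbf x)=\bar\Delta_\beta(\mathbf x)=(\rho-1)_+,\qquad\underline\Delta_{\beta,\alpha}(\mathbf x)=\bar\Delta_{\beta,\alpha}(\mathbf x)=\Psi(\rho,\alpha).$$

As $\alpha\to0$, the upper bound in (a) tends to the bound $\log_\beta(2/\beta)$ of [1, Section 4.1]. By (b), an ergodic source with positive excess keeps part of it for every $\alpha<1$.

Some hypothesis on β is needed. If β is a root of a nonzero element of $\mathcal P$, then two distinct blocks of equal length have the same value. Their random concatenations have positive entropy, but $K_N[\mathbf x_{1:N}|\beta]=O(\log N)$, so Theorem 1.3 fails. We do not decide whether it holds for the transcendental bases that are not separated.

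For larger bases there is an elementary formula that needs no arithmetic hypothesis. It covers the golden ratio.

**Theorem 1.5.** *Let $\beta\in[3/2,2)$. Uniformly in $x\in\{0,1\}^N$ and $1\le m\le N$,*
$$K_m[x|\beta]=K\big[\langle x_{1:N-m},\lfloor P_x(\beta)\rfloor\rangle\,\big|\,\beta\big]+O(\log N).$$
*Moreover, $\max_xK_m[x|\beta]=R_1(N,m)+O(\log N)$.*

The lower bounds in Theorems 1.2 and 1.3 rest on the following counting result, which says that jets do not cluster anywhere.

**Theorem 1.6.** *Let β be separated, let $k,\ell\ge1$, and let $\emptyset\ne\mathcal A\subseteq\{0,1\}^\ell$. Then*
$$\max_{v\in V_k}\#\{x\in\mathcal A^n:|\mathrm j_kP_x-v|\le1\}=2^{\,n(\log\#\mathcal A-k\ell\log\beta)_++o(n)}.$$
*In particular, let $F(z)=\sum_{i\geq 1}\mathbf x_iz^{-i}$ have independent fair bits as coefficients. For every $\varepsilon>0$, the law of $(F(\beta),F'(\beta),\dots,F^{(k-1)}(\beta))$ gives mass at most $C_{k,\varepsilon}\, r^{\min\{k,\log_\beta2\}-\varepsilon}$ to every ball of radius $r\le1$.*

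For $k=1$ this is a theorem of Shmerkin [20], and the case $m=N$ of Theorem 1.3 is the complexity form of a result of Jordan and Rapaport [15]. For $k\ge2$, the law above is self-affine, with a Jordan block as its linear part. Such systems have been studied for connectedness [21] and nonempty interior [11]. The higher-dimensional $L^q$ theory of Corso and Shmerkin [4] concerns similarities and does not cover them. The recent proofs of the exact overlaps conjecture on the line [17, 18] and for diagonal systems [19] dispense with separation. They determine Hausdorff dimension, whereas we need a bound on the mass of every ball.

### 1.4 Application: storing the output of an A/D converter

The upper bounds are attained by a simple procedure. Fix $r:=\lceil\log_\beta2\rceil$.

> **Algorithm 1.** Input: $x\in\{0,1\}^N$, $m\le N$, and $0\le t\le\min\{N,rm\}$.
>
> 1. Split $x=x_{1:N-t}\,w$, where $w$ has length $t$.
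> 2. For $j=0,\dots,r$, compute an integer $c_j(w)$ within distance 1 of $4(r+1)\beta^{-jm}P_w^{(j)}(\beta)/j!$.
> 3. Store $x_{1:N-t}$ losslessly, together with $c_0(w),\dots,c_r(w)$.

Once the true base is known, the decoder recovers the contribution of $w$ from its Taylor polynomial. For a source of entropy $h$, the right choice is $t=\min\{N,m\lfloor h/\log\beta\rfloor\}$.

For example, suppose that the comparator resolves each ambiguous case by an independent toss of a fixed coin, as in [1, Algorithm 3]. Dajani and de Vries [6] proved that this system has a unique invariant probability measure that is absolutely continuous with respect to the product of the coin law and Lebesgue measure, and that it is equivalent to this product. Uniqueness implies ergodicity. For separated β, Theorem 1.3 therefore applies to almost every input and almost every sequence of tosses.

For arbitrary comparator errors and $\beta=6/5$, Corollary 1.4 gives the following worst-case excess, in bits per bit of precision.

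| Fraction α of the digits of β that are known | →0 | 1/4 | 1/3 | 1/2 | 1 |
|---|---|---|---|---|---|
| Excess after optimal denoising | 2.80 | 1.45 | 1.00 | 0.50 | 0 |

### 1.5 Organisation of the paper

Section 2 relates the norm $\|\cdot\|_m$ to jets. Section 3 deduces the lower bounds from Theorem 1.6. Section 4 analyses Algorithm 1 and completes the proofs of the results on complexity. Section 5, which does not depend on Sections 3 and 4, proves Theorem 1.6.

## 2 Polynomials that are small near β

We use three estimates. Multiplication by $u$ has norm at most $(\beta-1)/2$, so
$$|(\beta+u)^{-1}v|\le\theta|v|,\qquad\theta:=2/(\beta+1)<1.\tag{2}$$
By the binomial formula,
$$|(\beta+u)^dv|\le C_k(|d|+1)^{k-1}\beta^d|v|\qquad(d\in\mathbb Z).\tag{3}$$
Finally, Markov's inequality gives $\|P'\|_m\le d^2\beta^m\|P\|_m$ when $\deg P\le d$. Iterating it yields
$$|\mathrm j_kP|\le C_k(d+1)^{2k}\beta^{(k-1)m}\|P\|_m.\tag{4}$$

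The first lemma shows that a safe denoiser can only alter the last $O(m)$ digits of a word.

**Lemma 2.1.** *There is an integer $\kappa\geq 1$ such that every nonzero $P\in\mathcal P$ with $\|P\|_m\le4$ has degree at most $\kappa m+O(\log(m+1))$. If $\beta\ge3/2$, one can take $\kappa=1$.*

*Proof.* The series $1+\sum_{i\ge1}a_iz^{-i}$ with $a_i\in\{-1,0,1\}$ form a compact family of nonzero analytic functions on $|z|>1$. Their orders of vanishing at β are therefore bounded by some κ, and their $(\kappa+1)$-jets have norm at least some $c>0$. Shmerkin and Solomyak proved, with computer assistance, that no series $1+\sum a_iw^i$ with such coefficients has a multiple zero in $(0,0.668]$ [21, Theorem 2.5]. Hence $\kappa=1$ works when $1/\beta\le2/3$.

If $P$ has degree $d$, then one of $\pm z^{-d}P$ belongs to the family. By (3) and (4),
$$c\le(d+2)^{O(1)}\beta^{\kappa m-d}.$$
This gives first $d=O(m)$, and then the stated bound. ∎

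The *$k$-th layer* of a word consists of the digits whose position $i$, counted from the end, satisfies $\lceil i/m\rceil=k$. The next lemma ties this layer to the $k$-jet.

**Lemma 2.2.** *Fix $k\geq 1$. Let $P=z^{(k-1)m}Q+R$, where $Q,R\in\mathcal P$, $\deg Q<m$ and $\deg R<(k-1)m$. If $\|P\|_m\le4$, then $|\mathrm j_kQ|\le(m+1)^{O(1)}$.*

*Proof.* By (4) and (3) respectively, $|\mathrm j_kP|$ and $|\mathrm j_kR|$ are at most $(m+1)^{O(1)}\beta^{(k-1)m}$. Now apply (3) to $\mathrm j_kQ=(\beta+u)^{-(k-1)m}(\mathrm j_kP-\mathrm j_kR)$. ∎

## 3 Lower bounds on the robust complexity

In this section β is separated. Fix a nonempty $\mathcal A\subseteq\{0,1\}^\ell$. Let $\mathcal L$ be the set of all contiguous subwords of concatenations of blocks from $\mathcal A$, and put
$$B_{\mathcal A}(N,m):=\sum_{i=1}^N\Big(\frac{\log\#\mathcal A}{\ell}-\lceil i/m\rceil\log\beta\Big)_+.$$
The error terms in the next two lemmas depend only on β and $\mathcal A$.

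**Lemma 3.1.** *Let $S\subseteq\mathcal L\cap\{0,1\}^N$ satisfy $\|P_w-P_{w'}\|_m\le4$ for all $w,w'\in S$. Then $\#S\le 2^{B_{\mathcal A}(N,m)+o(m)}$.*

*Proof.* (a) Every word of $\mathcal L$ of length $t\le m$ has the form $w'aw''$, with $a\in\mathcal A^n$, $n\ell\le t$, and $w',w''$ shorter than ℓ. For fixed $w'$ and $w''$, confining the $k$-jet of this word to a unit ball confines $\mathrm j_kP_a$ to a unit ball, by (2). A ball of radius $(m+1)^{O(1)}$ is covered by $(m+1)^{O(1)}$ unit balls. By Theorem 1.6, it therefore contains the $k$-jets of at most
$$2^{\,t(\ell^{-1}\log\#\mathcal A-k\log\beta)_++o(m)}\tag{5}$$
words of $\mathcal L$ of length $t$.

(b) By Lemma 2.1, the words of $S$ agree in all layers above a fixed index. We choose the remaining layers in order of decreasing index. If two words of $S$ agree in all layers above the $k$-th, then by Lemma 2.2 the $k$-jets of their $k$-th layers are within $(m+1)^{O(1)}$ of each other. So the number of choices for the $k$-th layer is bounded by (5), where $t$ is the length of that layer. Multiplying these finitely many bounds proves the lemma. ∎

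We turn this count into a complexity bound by means of a computable multivalued function, as in [1, Section 2].

**Lemma 3.2.** *Let $x\in\{0,1\}^N$, $\tilde x\in\mathcal L\cap\{0,1\}^N$ and $Q:=P_x-P_{\tilde x}$. Then*
$$K[x|\beta]\le K_m[x|\beta]+B_{\mathcal A}(N,m)+2K[Q]+o(m).$$

*Proof.* Let $x'$ attain the minimum in Definition 1.1. From $x'$, $m$, $Q$ and the oracle, compute for each $w\in\mathcal L\cap\{0,1\}^N$ a rational number within $1/2$ of $\|P_w+Q-P_{x'}\|_m$. Let $S$ be the set of those $w$ for which this number is at most $3/2$.

Then $\tilde x\in S$. Every $w\in S$ satisfies $\|P_w+Q-P_{x'}\|_m\le2$, so Lemma 3.1 applies to $S$. The index of $\tilde x$ in $S$ determines $\tilde x$, and hence $x$. Since $B_{\mathcal A}(N,m)=O(m)$, self-delimiting codes for $m$ and for this index take $B_{\mathcal A}(N,m)+o(m)$ bits in total. A self-delimiting description of $Q$ takes $2K[Q]+O(1)$ bits. ∎

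If μ is ergodic with entropy $h$, then
$$K[\mathbf x_{1:N}|\beta]=hN+o(N)\quad\text{for μ-almost every }\mathbf x.\tag{6}$$
This is Brudno's theorem [3]. The oracle does not affect it, because the lower bound uses only the Shannon–McMillan–Breiman theorem and a count of programs.

**Corollary 3.3.** *The lower bounds in Theorems 1.2 and 1.3 hold.*

*Proof.* For Theorem 1.2, take $\mathcal A=\{0,1\}$ and $\tilde x=x$. Then $Q=0$ and $B_{\mathcal A}(N,m)=N-R_1(N,m)$.

For Theorem 1.3, fix $\varepsilon>0$. By the Shannon–McMillan theorem, there are ℓ and $\mathcal A\subseteq\{0,1\}^\ell$ with $\#\mathcal A\le2^{\ell(h+\varepsilon)}$ and $\mu(\mathbf x_{1:\ell}\in\mathcal A)>1-\varepsilon$. By the ergodic theorem, for almost every $\mathbf x$ and all large $N$, at most $\varepsilon N$ of the blocks $\mathbf x_{i+1:i+\ell}$, $0\le i<N$, lie outside $\mathcal A$. In some residue class of $i$ modulo ℓ, at most $\varepsilon N/\ell$ of them do.

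Replace these blocks, and the incomplete blocks at both ends, to obtain $\tilde x\in\mathcal L$. For large $N$, it differs from $\mathbf x_{1:N}$ in at most $2\varepsilon N$ places. Thus $K[Q]\le\omega(\varepsilon)N+O(\log N)$, where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Moreover,
$$B_{\mathcal A}(N,m)\le(h+\varepsilon)N-R_h(N,m).$$
Lemma 3.2 and (6) now give, uniformly in $m\le N$,
$$K_m[\mathbf x_{1:N}|\beta]\ge R_h(N,m)-(\varepsilon+2\omega(\varepsilon))N-o(N).$$
Let ε tend to 0 along a sequence. ∎

## 4 Upper bounds on the robust complexity

**Lemma 4.1.** *Let $\beta\in(1,2)$ be arbitrary, $x\in\{0,1\}^N$, $1\le m\le N$ and $0\le t\le\min\{N,rm\}$. Then*
$$K_m[x|\beta]\le K\big[\langle x_{1:N-t},\lfloor P_x(\beta)\rfloor\rangle\big|\beta\big]+\log\beta\sum_{i=1}^t(\lceil i/m\rceil-1)+O(\log N),\tag{7}$$
$$K_m[x|\beta]\le K[x_{1:N-t}|\beta]+\log\beta\sum_{i=1}^t\lceil i/m\rceil+O(\log N).\tag{8}$$

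*Proof.* If $m$ is bounded, so is $t$, and we may take $x'=x$. Assume that $m$ is large, and run Algorithm 1. Let $w'$ be the lexicographically largest word of length $t$ with $c_j(w')=c_j(w)$ for all $j$, and put $x':=x_{1:N-t}w'$.

(a) Expand $P_x-P_{x'}=P_w-P_{w'}$ at β to order $r$. On the interval $|\gamma-\beta|\le\beta^{-m}$, each of the $r+1$ terms has modulus at most $1/(2(r+1))$. Since $t\le rm$, the remainder is at most
$$t^{r+2}(\beta+\beta^{-m})^t\beta^{-(r+1)m}=O(m^{r+2}\beta^{-m})\le1/2.$$
Hence $\|P_x-P_{x'}\|_m\le1$.

(b) The word $x'$ is computable from $x_{1:N-t}$, $m$, $t$, the $c_j(w)$ and the oracle. Since $|P_w^{(j)}(\beta)|\le t^{j+1}\beta^t$, the integer $c_j(w)$ takes at most $(t-jm)_+\log\beta+O(\log N)$ bits. The identity $\sum_{j\ge0}(t-jm)_+=\sum_{i\le t}\lceil i/m\rceil$ gives (8).

If $\lfloor P_x(\beta)\rfloor$ is also given, then $P_w(\beta)$ is known up to a bounded error. In that case $c_0(w)$ takes only $O(1)$ bits, which gives (7). ∎

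**Corollary 4.2.** *Theorems 1.2 and 1.3 hold.*

*Proof.* Take $t=\min\{N,m\lfloor h/\log\beta\rfloor\}$, so that
$$R_h(N,m)=h(N-t)+\log\beta\sum_{i\le t}\lceil i/m\rceil.$$
For Theorem 1.2, use (8) with $h=1$ and $K[x_{1:N-t}|\beta]\le N-t+O(1)$. For Theorem 1.3, use (8) and (6). The lower bounds are Corollary 3.3. The formula for the maximum follows because some $x\in\{0,1\}^N$ has $K[x|\beta]\ge N$. ∎

*Proof of Corollary 1.4.* Let $N=n(\beta)$, $m=\lceil\alpha N\rceil$ and $x=\mathbf x_{1:N}$. With $\rho=h/\log\beta$,
$$R_h(N,m)-R_h(N,N)=\log\beta\sum_{k\ge1}\min\{1,(\rho-k)_+\}(N-km)_+=n\Psi(\rho,\alpha)+O(1).\tag{9}$$

(a) Here $h=1$ and $R_1(N,N)=N\log\beta=n+O(1)$. The lower bound follows from Theorem 1.2 and (9).

For the upper bound, take $t=\min\{N,m\lfloor\rho\rfloor\}$. The integer $\lfloor P_x(\beta)\rfloor$ determines $P_{x_{1:N-t}}(\beta)$ up to a bounded error. By Theorem 1.6 with $k=1$, it therefore confines $x_{1:N-t}$ to a list of at most $2^{(N-t)(1-\log\beta)+o(N)}$ words, which can be computed with the oracle. Now (7) gives
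$$K_m[x|\beta]\le K[\mathbf y_{1:n}|\beta]+R_1(N,m)-N\log\beta+o(N),$$
and we conclude by (9).

(b) Every admissible $x'$ satisfies $|P_{x'}(\beta)-P_x(\beta)|\le1$. Together with (7) for $t=m=N$, this shows that $K_N[x|\beta]=K[\mathbf y_{1:n}|\beta]+O(\log N)$. The claims follow from Theorem 1.3, (6) and (9). ∎

*Proof of Theorem 1.5.* The upper bound is (7) with $t=m$. Conversely, by Lemma 2.1, an admissible $x'$ agrees with $x$ outside its last $m+O(\log N)$ digits. It also determines $\lfloor P_x(\beta)\rfloor$ up to $O(1)$ choices. This proves the formula.

Since $2\log\beta>1$, we have $R_1(N,m)=N-m+m\log\beta$, and (8) bounds the maximum from above. For each integer $0\le a<\beta^m$, the first $m$ greedy digits of $a\beta^{-m}$ form a word $w$ with $P_w(\beta)\in(a-1,a]$. The pair $\langle x_{1:N-m},\lfloor P_x(\beta)\rfloor\rangle$ therefore takes at least $2^{N-m}\beta^m/2$ values. One of them has complexity at least $R_1(N,m)-O(1)$. ∎

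## 5 Distribution of the jets of β-expansions

This section proves Theorem 1.6. The plan is that of Hochman [12] and Shmerkin [20]: clustering produces entropy at finer scales, and convolution with that entropy contradicts extremality. The exceptional case of saturation along a line appears in [4, 13], and the decomposition into windows is the method of local entropy averages [14].

We use no inverse theorem. Instead we compare information with conditional variance along a chain of Gaussian observations, in the spirit of [10]. Related uses of Gaussian smoothing and conditional variance occur in [2, 16]. The Jordan block enters in Lemma 5.2: it turns invariance under any nonzero translation into invariance along its unique eigenline.

### 5.1 A variational problem

Fix $k$, $\mathcal A$ and $\lambda>1$; constants may depend on them. Put
$$g:=\log\#\mathcal A,\qquad\chi:=\ell\log\beta,\qquad e:=u^{k-1}.$$
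Let $A$ be multiplication by $(\beta+u)^\ell$ on $V_k$. Then $\|A^{-1}\|\le\theta$ and $Ae=2^\chi e$. Let $\pi:V_k\to V_{k-1}$ delete the coefficient of $e$. In this section, words are indexed by blocks. For $\xi=\xi_1\dots\xi_n\in\mathcal A^n$, let
$$X(\xi):=\sum_{i=1}^nA^{-i}\,\mathrm j_kP_{\xi_i}=A^{-n}\,\mathrm j_kP_\xi .$$
These vectors are uniformly bounded.

We write $H$ for Shannon entropy and $I$ for mutual information. For a bounded random vector $X$, let $[X]_j:=\lfloor A^jX\rfloor$ and $H_j(X):=H([X]_j)$. A set of bounded diameter meets boundedly many cells of $\lfloor\cdot\rfloor$. Hence $H_j(X)$ changes by $O(1)$ if $A^jX$ is translated by a constant or perturbed by a bounded amount. For the same reason, $H([X]_i\mid[X]_j)=O(1)$ when $i\le j$.

If $i\le j$ and a random variable $W$ determines $A^iX$ up to a bounded error, it follows that
$$H_j(X)-H_i(X)\ge H([X]_j\mid[X]_i)-O(1)\ge H([X]_j\mid W)-O(1).\tag{10}$$

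For a random word $\xi\in\mathcal A^n$ with an arbitrary law, define
$$F(\xi):=H_n(X(\xi))+\lambda\big(ng-H(\xi)\big),\qquad f_n=f_n^{(k)}:=\min_\xi F(\xi).$$
This is the variational form of an $L^q$ norm, with $\lambda=q/(q-1)$. We have $0\le f_n\le ng$. Applying (10) with $W=\xi_{1:n}$ gives $f_{n+n'}\ge f_n+f_{n'}-O(1)$. Hence $D_k:=\lim f_n^{(k)}/n$ exists. With $V_0=\{0\}$, the same definitions give $D_0=0$.

**Proposition 5.1.** *If β is separated, then $D_k\ge\min\{g,\ D_{k-1}+\chi\}$.*

We argue by contradiction. Until the end of Section 5.4, we write $D:=D_k$ and assume that
$$D<g\qquad\text{and}\qquad D<D_{k-1}+\chi.\tag{11}$$

### 5.2 Near-minimizers are not translation invariant

Let $Z$ be a standard Gaussian vector in $V_k$, independent of everything else. For $X=X(\xi)$ and $t\in V_k$, let $\Phi_j(t)$ be the total variation distance between the laws of $A^jX+Z$ and $A^jX+Z+t$. The function $\Phi_j$ is even and subadditive, and $\Phi_j(t)\le|t|$. Since $\|A^{-1}\|<1$, one can add an independent Gaussian vector to $A^{-1}Z$ so as to obtain a standard one. This shows that
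$$\Phi_{j-1}(A^{-1}t)\le\Phi_j(t).\tag{12}$$

**Lemma 5.2.** *Let $\varepsilon>0$, and let $\mathcal K\subset V_k\setminus\{0\}$ be compact. There is $\delta>0$ such that the following holds for all large $n$. If $\xi\in\mathcal A^n$ satisfies $F(\xi)\le(D+\delta)n$, then $\min_{\mathcal K}\Phi_j\ge\delta$ for all but at most $\varepsilon n$ indices $0\le j<n$.*

*Proof.* (a) *Windows.* Let $L$ be a large integer. The terms $O(1)$ below do not depend on $L$. For $L\le j\le n$, put
$$F_j:=H_j(X)-H_{j-L}(X)+\lambda\big(Lg-H(\xi_{j-L+1:j}\mid\xi_{1:j-L})\big).$$
Telescoping along each residue class modulo $L$ gives
$$\sum_{j=L}^nF_j\le L\big(F(\xi)+O(1)\big).\tag{13}$$
Let $W=\xi_{1:j-L}$. Given $W$, the vector $A^jX$ equals $A^LX(\xi_{j-L+1:j})$ up to a constant and a bounded error. So (10) gives
$$F_j\ge f_L^{(k)}-O(1).\tag{14}$$

(b) *Invariance along $e$ is rare.* Let $M:=\lceil2^{L\chi}\rceil$. Call $j\in[L,n]$ *flat* if $\Phi_j(e)\le M^{-2}$. For a flat $j$, let $U$ be uniform on $\{e,2e,\dots,Me\}$ and independent of ξ, and put $X':=X+A^{-j}U$. By Lemma A.1(c) and (d),
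$$H_j(X')-H_j(X)=I(U;A^jX+U+Z)+O(1)=O(1).$$
Since $A^{-L}U=2^{-L\chi}U$ is bounded, we have $H_{j-L}(X')=H_{j-L}(X)+O(1)$, and $W$ determines $A^{j-L}X'$ up to a bounded error. Moreover, $\pi[X']_j=[\pi X]_j$ is a function of ξ, while $H([X']_j\mid\xi)=\log M$. Applying (10) to $X'$, we obtain
$$H_j(X)-H_{j-L}(X)\ge H([X']_j\mid W)-O(1)\ge H([\pi X]_j\mid W)+L\chi-O(1).$$
Hence every flat $j$ satisfies
$$F_j\ge f_L^{(k-1)}+L\chi-O(1).\tag{15}$$
Let $b$ be the number of flat indices. Combining (13)–(15) and dividing by $L$ gives
$$b\,(D_{k-1}+\chi-D)\le(\delta+\eta_L)n+O(L),$$
where $\eta_L\to0$ as $L\to\infty$. By (11), we can fix $L$ so that $b\le\varepsilon n/4$ for all small δ and large $n$.

(c) *Other translations.* Let $t\ne0$, and let $u^a$ be its lowest monomial. For $a\le d<k$, the coefficient of $u^d$ in
$$2^{i\chi}A^{-i}t=(1+u/\beta)^{-i\ell}t$$
is a polynomial in $i$ of degree exactly $d-a$. Thus $A^{-i}t\to0$, and the line spanned by $A^{-i}t$ tends to $\mathbb Re$. For all large $i$, there is therefore an integer $q_i$ with
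$$|q_iA^{-i}t-e|<M^{-2}/2.\tag{16}$$
Choose $p\geq 1$ such that (16) holds for at least half of the $i\in\{0,\dots,p-1\}$. The same $p$ and $q_i$ work in a neighbourhood of $t$. By compactness, we may take $p\le p_0$ and $|q_i|\le q_0$ for all $t\in\mathcal K$.

Let $\delta\le M^{-2}/(2q_0)$. Suppose that $p_0+L\le j<n$ and $\Phi_j(t)<\delta$ for some $t\in\mathcal K$. For each of the above $i$, (12) and (16) give
$$\Phi_{j-i}(e)\le|q_i|\,\Phi_j(t)+M^{-2}/2\le M^{-2}.$$
So $j$ is the right endpoint of an interval of indices of which at least half are flat. Selecting such intervals greedily from right to left, we cover all these $j$ by disjoint intervals. The number of exceptional indices is therefore at most $2b+p_0+L\le\varepsilon n$. ∎

### 5.3 Independent perturbations increase entropy

For a random word $\xi\in\mathcal A^n$ and a bounded random vector $T$, let
$$F(\xi,T):=H_n(X(\xi)+T)+\lambda\big(ng-H(\xi)\big).$$
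If $T$ is independent of ξ, conditioning on $T$ gives
$$F(\xi,T)\ge F(\xi)-O(1)\ge f_n-O(1).\tag{17}$$

**Lemma 5.3.** *For every $\sigma>0$ there is $\delta>0$ such that the following holds for all large $n$. If $T$ is independent of $\xi\in\mathcal A^n$, $|T|\le2\sqrt k$ and $H_n(T)\ge\sigma n$, then $F(\xi,T)\ge(D+\delta)n$.*

*Proof.* Let $\Sigma:=A^{-1}(A^{-1})^*$. Its eigenvalues lie in $(0,1)$. Take independent centred Gaussian vectors $Z_i$ with covariance $\mathrm{Id}-\Sigma$, and put $E_j:=\sum_{i\ge j}A^{-i}Z_i$. The covariances telescope, so $A^jE_j$ is standard Gaussian. Let $(E'_j)$ be a copy of $(E_j)$, with the two families, $T$ and ξ mutually independent. With $X=X(\xi)$, define
$$G_j:=T+E_j,\qquad O_j:=T+X+E'_j .$$
In each family, the $j$-th observation is obtained from the next one by adding independent noise.

Let $T_j$ be a conditionally independent copy of $T$ given $G_j$, and put $Y_j:=A^j(T-T_j)$. Both $A^j(T-G_j)$ and $A^j(T_j-G_j)$ are standard Gaussian, so $\mathbb E|Y_j|^4=O(1)$.

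(a) *The $Y_j$ are often of order one.* Gaussian regression of $A^jE_{j+1}$ on $A^jE_j$ gives
$$A^jG_{j+1}=\Sigma A^jG_j+(\mathrm{Id}-\Sigma)A^jT+Z',$$
where $Z'$ is Gaussian, is independent of $(T,G_j)$, and has the invertible covariance $\Sigma-\Sigma^2$. Apply Lemma A.1(a) conditionally on $G_j$, after a fixed linear change of variables. This yields
$$I(T;G_{j+1})-I(T;G_j)=I(T;G_{j+1}\mid G_j)\le C\,\mathbb E|Y_j|^2 .$$
We also have $I(T;G_0)=O(1)$ and, by Lemma A.1(b), $I(T;G_n)\ge\sigma n-O(1)$. Hence $\sum_{j<n}\mathbb E|Y_j|^2\ge\sigma n/(2C)$ for large $n$.

Let $\mathcal K:=\{t:\varepsilon\le|t|\le1/\varepsilon\}$. The fourth moment bound gives
$$\mathbb E|Y_j|^2\le O(\varepsilon^2)+O\big(\mathbb P(Y_j\in\mathcal K)^{1/2}\big).$$
Therefore, for a small ε depending on σ but not on $n$, ξ or $T$,
$$\sum_{j<n}\mathbb P(Y_j\in\mathcal K)\ge2\varepsilon n.\tag{18}$$
Let $\delta_0$ be given by Lemma 5.2 for ε and $\mathcal K$. If $F(\xi)>(D+\delta_0)n$, we conclude by (17). Otherwise, Lemma 5.2 and (18) give
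$$\sum_{j<n}\mathbb E\,\Phi_j(Y_j)^2\ge\delta_0^2\varepsilon n.\tag{19}$$

(b) *Information at one scale.* Given $(T,G_j)$, the law of $A^jO_j$ is that of $A^jX+Z$, translated by $A^jT$. Lemma A.1(e), applied conditionally on $G_j$, gives
$$I(T;O_j\mid G_j)\ge\tfrac12\,\mathbb E\,\Phi_j(Y_j)^2.\tag{20}$$

(c) *Summation over the scales.* Put $I_j:=I(G_j;O_n)$, so that $0\le I_j\le I(T;O_n)$. For $j<n$ and $L\ge1$, the variables $G_j,G_{j+L},T,O_n,O_j$ form a Markov chain in this order. Hence
$$I(T;O_j\mid G_j)=I(G_{j+L};O_j\mid G_j)+I(T;O_j\mid G_{j+L}).$$
By data processing, the first term is at most $I(G_{j+L};O_n\mid G_j)=I_{j+L}-I_j$. The second term can only increase if $X$ is removed from $O_j$. By Lemma A.1(a), it is therefore at most $\mathbb E|A^j(T-G_{j+L})|^2\le k\theta^{2L}$.

Summing over $j<n$, and using (19) and (20), we find
$$\tfrac12\delta_0^2\varepsilon n\le L\,I(T;O_n)+k\theta^{2L}n.$$
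Fix $L$ with $k\theta^{2L}\le\delta_0^2\varepsilon/4$. By Lemma A.1(c),
$$F(\xi,T)-F(\xi)=I(T;O_n)+O(1)\ge\frac{\delta_0^2\varepsilon}{4L}\,n-O(1).$$
Since $F(\xi)\ge f_n=Dn+o(n)$, the lemma follows. ∎

### 5.4 Proof of Proposition 5.1

By separation and (2), there are an integer Λ and infinitely many $n$ such that
$$|A^{n'}\mathrm j_k(P_x-P_{x'})|>\sqrt k\quad\text{for all distinct }x,x'\in\mathcal A^n\text{ and all }n'\ge\Lambda n.\tag{21}$$
Note that the cells of $\lfloor\cdot\rfloor$ have diameter at most $\sqrt k$.

Put $\sigma:=(g-D)/(8\Lambda)$, and let δ be given by Lemma 5.3. Fix a large integer $L$, to be specified at the end; again the terms $O(1)$ do not depend on it. Let $n\to\infty$ along the integers satisfying (21), and put $n':=L\lceil\Lambda n/L\rceil\le2\Lambda n$.

Let $\xi=\xi'\xi''$ attain $f_{n+n'}$, with $\xi'\in\mathcal A^n$ and $\xi''\in\mathcal A^{n'}$. Define
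$$W:=\lfloor\mathrm j_kP_{\xi'}\rfloor,\qquad T:=\mathrm j_kP_{\xi'}-W,\qquad X'':=X(\xi''),\qquad\iota:=I(\xi';\xi''\mid W).$$
Thus $A^nX(\xi)=W+T+X''$.

(a) *The two parts of ξ are almost independent given $W$.* By (10), we have $f_{n+n'}\ge F(\xi')+F''-O(1)$, where
$$F'':=H([T+X'']_{n'}\mid W)+\lambda\big(n'g-H(\xi''\mid\xi')\big).$$
Conditioning on $\xi'$, which determines $W$ and $T$, gives
$$H([T+X'']_{n'}\mid W)\ge H([X'']_{n'}\mid\xi')-O(1)\ge H([X'']_{n'}\mid W)-\iota-O(1).$$
Also $H(\xi''\mid\xi')=H(\xi''\mid W)-\iota$. Applying the definition of $f_{n'}$ to the conditional laws of $\xi''$ given $W$, we get
$$F''\ge f_{n'}+(\lambda-1)\iota-O(1).$$
Since $F(\xi')\ge f_n$ and $\lambda>1$, it follows that
$$\iota=o(n),\qquad F(\xi')=Dn+o(n),\qquad F''=Dn'+o(n).\tag{22}$$
Furthermore, $F(\xi')\ge H(W)+ng-H(\xi')=ng-H(\xi'\mid W)$. Therefore
$$H(\xi'\mid W)\ge(g-D)n-o(n).\tag{23}$$

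(b) *Windows.* For $0\le i<n'/L$, let
$$\tau_i:=[T]_{(i+1)L},\qquad\zeta_i:=\xi''_{iL+1:(i+1)L},\qquad W_i:=(W,\tau_0,\dots,\tau_{i-1},\zeta_0,\dots,\zeta_{i-1}).$$
The $\tau_i$ are functions of $\xi'$. By the chain rule,
$$\sum_iI(\tau_i;\zeta_i\mid W_i)\le\sum_iI(\xi';\zeta_i\mid W,\zeta_0,\dots,\zeta_{i-1})=\iota=o(n).\tag{24}$$
By (21), the pair $(W,[T]_{n'})$ determines $\xi'$. So, by (23), for large $n$,
$$\sum_iH(\tau_i\mid W_i)\ge H(\xi'\mid W,\xi'')=H(\xi'\mid W)-\iota\ge2\sigma n'.\tag{25}$$

Put $\hat T_i:=A^{-L}\tau_i-[T]_{iL}$, and note that $[T]_0=0$. Then $|\hat T_i|\le2\sqrt k$. Conditionally on any value of $W_i$, the following hold:

- $H_L(\hat T_i)=H(\tau_i)$;
- $\tau_i$ takes at most $2^{C_1L}$ values, where $C_1$ does not depend on $L$;
- $A^{iL}(T+X'')$ is constant up to a bounded error;
- $A^{(i+1)L}(T+X'')$ equals $A^L(\hat T_i+X(\zeta_i))$ up to a constant and a bounded error.

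Apply (10) to each window, conditionally on $W$, and use $H(\xi''\mid\xi')\le\sum_iH(\zeta_i\mid W_i)$. This gives
$$F''\ge\frac{n'}L\Big(\operatorname{Av}F(\zeta_i,\hat T_i)-O(1)\Big).\tag{26}$$
Here $F(\zeta_i,\hat T_i)$ is evaluated under the conditional law given $W_i$. The symbol Av denotes the average over a uniform index $i$ and over the value of $W_i$.

(c) *Conclusion.* The number of values of $(\tau_i,\zeta_i)$ given $W_i$ is bounded in terms of $L$, which is fixed. By (24), Pinsker's inequality and the uniform continuity of entropy, replacing each conditional law by the product of its two marginals changes the average in (26) by $o(1)$ as $n\to\infty$.

After this replacement, every term is at least $f_L-O(1)$, by (17). By (25), the conditional entropy of $\tau_i$ has average at least $2\sigma L$, and it never exceeds $C_1L$. So it is at least $\sigma L$ for a proportion at least $\sigma/C_1$ of the terms. By Lemma 5.3, those terms are at least $(D+\delta)L$, provided that $L$ is large.

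Since $f_L=DL+o(L)$, a sufficiently large choice of $L$ turns (26) into
$$F''\ge\Big(D+\frac{\sigma\delta}{2C_1}\Big)n'$$
for large $n$. This contradicts (22). ∎

### 5.5 Proof of Theorem 1.6

By Proposition 5.1 and induction, $D_k\ge\min\{g,k\chi\}$ for every $\lambda>1$. Let $S\subseteq\mathcal A^n$ be a nonempty set of words whose $k$-jets lie in a unit ball, and let ξ be uniform on $S$. Then
$$f_n\le F(\xi)\le O(1)+\lambda(ng-\log\#S),$$
and hence
$$\log\#S\le ng-\frac n\lambda\min\{g,k\chi\}+o(n).$$
Letting $\lambda\downarrow1$ gives the upper bound. The lower bound follows from the pigeonhole principle, because by (3) all the jets lie in a ball of radius $O(n^k2^{n\chi})$.

For the last assertion, note that $(\beta+u)^n\mathrm j_kF=\mathrm j_kP_{\mathbf x_{1:n}}+O(1)$. By (3), confining $\mathrm j_kF$ to a ball of radius $\beta^{-n}$ confines $\mathrm j_kP_{\mathbf x_{1:n}}$ to a ball of radius $O(n^k)$. By the first assertion with $\mathcal A=\{0,1\}$, this event has probability at most $\beta^{-n\min\{k,\log_\beta2\}+o(n)}$. ∎

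## A Appendix on mutual information

We collect some standard estimates; see [5] for background. Here $Z$ is a standard Gaussian vector in $V_k$, independent of the other variables. The constants depend only on β and $k$.

**Lemma A.1.** *Let $Y$ and $Y'$ be bounded random vectors in $V_k$.*

*(a) $I(Y;Y+Z)\le\mathbb E|Y-v|^2$ for every $v\in V_k$.*

*(b) $I(Y;Y+Z)=H(\lfloor Y\rfloor)+O(1)$.*

*(c) If $Y$ and $Y'$ are independent, then $I(Y';Y+Y'+Z)=H(\lfloor Y+Y'\rfloor)-H(\lfloor Y\rfloor)+O(1)$.*

*Now let $O$ be a random vector with conditional law $p_U$ given a random variable $U$.*

*(d) If $U$ is uniform on $M$ values and the laws $p_U$ are pairwise within total variation distance ε, then $I(U;O)\le3M\varepsilon$.*

*(e) If $U'$ is an independent copy of $U$, then $I(U;O)\ge\frac12\mathbb E\,d_{\rm TV}(p_U,p_{U'})^2$.*

*Proof.* (a) Gaussian laws maximize differential entropy for a given covariance. So the information is at most $\frac12\log\det(\mathrm{Id}+\operatorname{Cov}Y)\le\operatorname{tr}\operatorname{Cov}Y$.

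(b) We have
$$I(Y;Y+Z)=H(\lfloor Y\rfloor)-H(\lfloor Y\rfloor\mid Y+Z)+I(Y;Y+Z\mid\lfloor Y\rfloor).$$
The last term is bounded, by (a). The middle term is at most the entropy of $\lfloor Y\rfloor-\lfloor Y+Z\rfloor$, which is a lattice vector with bounded second moment.

(c) By the chain rule, the left side equals $I(Y+Y';Y+Y'+Z)-I(Y;Y+Z)$. Apply (b) to both terms.

(d) Let $\bar p$ be the law of $O$. Then $I(U;O)$ is the mean relative entropy of $p_U$ with respect to $\bar p$. The density $\varphi=dp_U/d\bar p$ is at most $M$, so
$$\int\varphi\log\varphi\,d\bar p\le\frac1{\ln2}\int(\varphi-1)^2d\bar p\le\frac{2M}{\ln2}\,d_{\rm TV}(p_U,\bar p)\le3M\varepsilon.$$

(e) Pinsker's inequality gives $I(U;O)\ge2\,\mathbb E\,d_{\rm TV}(p_U,\bar p)^2$. The triangle inequality gives $\mathbb E\,d_{\rm TV}(p_U,p_{U'})^2\le4\,\mathbb E\,d_{\rm TV}(p_U,\bar p)^2$. ∎
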